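\documentclass[9pt]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{cite}

\newcommand{\diag}{\mathrm{diag}}

\theoremstyle{plain}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{thm}{Theorem}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Convergence Rate of Leader-Following Consensus of Linear Multi-Agent Systems with Communication Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This note gives a short, self-contained proof of a theorem of Cheng, Wang, Ren, Hou and Tan on their consensus protocol with agent-dependent gains. The agents are identical controllable single-input linear systems. They communicate under additive white noises over a fixed digraph with a spanning tree rooted at the leader. If the design polynomial of the protocol is Hurwitz and every follower's gain eventually lies between two positive multiples of $t^{-\beta}$ $(\beta\in(0,1))$, then the mean square tracking error is $\mathcal{O}(t^{-\beta})$, and the mean error decays exponentially in $t^{1-\beta}$ with the constant of the original theorem. One constant change of coordinates makes the whole error system diagonally dominant, after which both rates follow from one scalar inequality for the largest second moment. The original assumption that the ratios of the gains converge is not needed.
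\end{abstract}

\section{Introduction}
When agents measure one another through noisy channels, a consensus gain that does not vanish keeps feeding noise into the network. Huang and Manton \cite{Huang09} therefore used decreasing gains for discrete-time first-order agents. In continuous time, Li and Zhang \cite{Li09} characterized the gains that give mean square average consensus, and Tang and Li \cite{Tang15} related the convergence rate to the decay of the gain. For first-order agents with a common gain, convergence can be proved by a quadratic Lyapunov function, as in \cite{Zheng14}, or by a Jordan decomposition of the Laplacian, as in \cite{Zong16}. General linear agents with a common gain were treated in \cite{Cheng14,Wang15}. Cheng, Wang, Ren, Hou and Tan \cite{Source} then let every agent choose its own gain of order $t^{-\beta}$, and obtained convergence rates for both the mean and the mean square of the leader-following error. Their proof estimates the state transition matrix of a reduced system block by block in Jordan form. It treats the differences between the gains as a vanishing perturbation, bounds the noise integral by a method of Tang and Li, and finally carries each of the two rates back to the full state by induction. It relies on seven appendix lemmas and on several results from other papers.

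This note proves Theorem 1 of \cite{Source} without any of these estimates. The starting point is that the gain of an agent multiplies a \emph{row} of the Laplacian, and diagonal dominance is a property of rows. In suitable constant coordinates, every row of the full error system is eventually dominant by a margin $\kappa t^{-\beta}$ with $\kappa>0$. The largest second moment $V$ of these coordinates then satisfies $\dot V\le-2\kappa t^{-\beta}V+\sigma^2t^{-2\beta}$. This inequality gives the mean square rate, and its case $\sigma=0$ gives the rate of the mean. The gains of different agents are never compared, so their ratios need not converge.

The individual tools are not new. The reduction by the row vector $K_2$ below, and the factorization of the design polynomial into first-order factors, both appear in \cite{Source}. Lemma \ref{lem:graph} is a standard property of M-matrices \cite{Berman79}. Weighted maximum norms and the associated matrix measure are classical in stability theory, particularly for positive systems \cite{Coppel65,Rantzer15,Coogan19}. Related comparison arguments for mean square stability are used in \cite{Ngoc20}, and comparing an error with a multiple of the step size goes back at least to Chung \cite{Chung54}. The contribution here is to combine these tools so that the network, the agent dynamics and both rates are covered by a single estimate. Both lemmas used below are proved in full.

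\noindent Notation: $I_N$ is the identity matrix and $1_N$ is the vector of ones; $\|\cdot\|_2$ is the Euclidean norm; $\Re(z)$ and $z^*$ are the real part and the conjugate of $z\in\mathbb{C}$; $E$ is the expectation; inequalities between real vectors are entrywise; $\mathcal{O}(\cdot)$ refers to $t\to\infty$.

\section{Preliminaries}
The model is that of \cite{Source}. Agent $0$ is the leader and agents $1,\dots,N$ are the followers. The communication digraph has constant weights $a_{ij}\ge0$, with $a_{ij}>0$ exactly when there is an edge from $j$ to $i$. No edge enters the leader. The digraph is assumed throughout to have a spanning tree, so every follower can be reached from the leader by a directed path. The followers' block $L_2=[\ell_{ij}]\in\mathbb{R}^{N\times N}$ of the Laplacian is given by
\begin{equation}\label{eq:L}
(L_2z)_i=\sum\nolimits_{j=0}^Na_{ij}(z_i-z_j),\qquad\text{where }z_0=0.
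\end{equation}
In particular, $\ell_{ij}\le0$ for $i\ne j$.

\begin{lemma}\label{lem:graph}
Let $C=\diag(c_1,\dots,c_N)$ with all $c_i>0$, and let $\lambda_{\min}$ be the smallest real part of an eigenvalue of $CL_2$. Then $\lambda_{\min}>0$, and for each $\lambda<\lambda_{\min}$ there is a vector $v$ with positive entries such that $CL_2v\ge\lambda v$.
\end{lemma}
\begin{proof}
Let $CL_2z=sz$ with $\max_i|z_i|=1$, and set $z_0=0$. Follow a path from the leader to a node where $|z_i|=1$, and let $i$ be the first such node on it. Then $i$ receives an edge from some $j$ with $|z_j|<1$. After rescaling $z$ so that $z_i=1$, \eqref{eq:L} gives $\Re(s)=c_i\sum_ja_{ij}(1-\Re(z_j))>0$.

The eigenvalues of $CL_2-\lambda I_N$ have positive real parts. So for small $h>0$, the matrix $Q=I_N-h(CL_2-\lambda I_N)$ is entrywise nonnegative and has all its eigenvalues in the open unit disc. Then $v=\sum_{m\ge0}Q^m1_N\ge1_N$ satisfies $h(CL_2v-\lambda v)=(I_N-Q)v=1_N$.
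\end{proof}

Each agent has a state $x_i(t)\in\mathbb{R}^n$ and a scalar input $u_i(t)$, related by
\begin{equation}\label{eq:agent}
\dot x_i(t)=Ax_i(t)+Bu_i(t),\qquad i=0,\dots,N.
\end{equation}
The pair $(A,B)$ is in controllable canonical form:
\begin{equation*}
A=\begin{bmatrix}
0&1&\cdots&0\\
\vdots&\vdots&\ddots&\vdots\\
0&0&\cdots&1\\
\alpha_1&\alpha_2&\cdots&\alpha_n
\end{bmatrix},\qquad
B=\begin{bmatrix}0\\ \vdots\\0\\1\end{bmatrix}.
\end{equation*}
Along an edge from $j$, agent $i$ observes $y_{ij}=x_j+\rho_{ij}\eta_{ij}$. Here the $\rho_{ij}$ are constant diagonal matrices, and the $\eta_{ij}$ are independent $n$-dimensional standard white noises, the formal derivatives of Brownian motions $W_{ij}$. The protocol is
\begin{equation}\label{eq:protocol}
u_i(t)=K_1x_i(t)+a_i(t)\sum\nolimits_{j=0}^Na_{ij}K_2\big(y_{ij}(t)-x_i(t)\big),
\end{equation}
where
\begin{align*}
K_1&=-(\alpha_1,\alpha_2+b_1,\dots,\alpha_n+b_{n-1}),\\
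K_2&=(b_1,\dots,b_{n-1},1).
\end{align*}
The gains $a_i(t)>0$ are deterministic and locally square integrable, so that the closed loop is a well-defined It\^o equation. The initial states are deterministic or, more generally, square integrable and independent of the noises.

Mean square leader-following consensus means that, for every $i$, $E\|x_i(t)-x_0(t)\|_2^2\to0$ and $\limsup_{t\to\infty}E\|x_i(t)\|_2^2<\infty$.

\section{Main Results}
Put $\tilde x_i=x_i-x_0$ and $F=A+BK_1$. Stack the $W_{ij}$ into one Brownian motion $W$, and let $\Sigma_i$ be the constant row with $\Sigma_iW=\sum_ja_{ij}K_2\rho_{ij}W_{ij}$. By \eqref{eq:L}--\eqref{eq:protocol}, the leader obeys $\dot x_0=Fx_0$, and for $i=1,\dots,N$,
\begin{equation}\label{eq:error}
d\tilde x_i=F\tilde x_i\,dt+a_i(t)B\Big(-\sum_{j=1}^N\ell_{ij}K_2\tilde x_j\,dt+\Sigma_i\,dW\Big).
\end{equation}

Factor the design polynomial over $\mathbb{C}$ as
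\begin{equation}\label{eq:poly}
s^{n-1}+b_{n-1}s^{n-2}+\dots+b_1=\prod\nolimits_{l=1}^{n-1}(s-r_l).
\end{equation}
For $k=0,\dots,n-1$, let $H_k\in\mathbb{C}^{1\times n}$ list the coefficients of $1,s,\dots,s^{n-1}$ in $q_k(s)=\prod_{l>k}(s-r_l)$. Thus $H_0=K_2$. The $q_k$ have distinct degrees, so the rows $H_k$ form a basis. They satisfy
\begin{equation}\label{eq:H}
\begin{aligned}
H_0B&=1,& H_0F&=0,\\
H_kB&=0,& H_kF&=r_kH_k+H_{k-1}\quad(k\ge1).
\end{aligned}
\end{equation}
The first line holds because $K_2B=1$ and $K_2A=-K_1$. For $k\ge1$ the last entry of $H_k$ is zero. Hence $H_kB=0$, and $H_kF=H_kA$ is $H_k$ shifted one place to the right, which is the coefficient row of $sq_k=r_kq_k+q_{k-1}$.

With $\bar a(t)=\max_{1\le i\le N}a_i(t)$, the conditions of \cite{Source} are as follows.\footnote{In \cite{Source}, (C3) is phrased as the gains being infinitesimal of the same order, and is used in the form given here. The leading term of \eqref{eq:poly} is misprinted there as $s^{n+1}$.}
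\begin{itemize}
\item[(C1)] $\int_0^\infty\bar a(t)dt=\infty$.
\item[(C2)] For some $\beta\in(0,1)$ and $0<\mu_1\le\mu_2$, every follower has $\mu_1t^{-\beta}\le a_i(t)\le\mu_2t^{-\beta}$ for all large $t$.
\item[(C3)] For each follower, $a_i(t)/\bar a(t)$ has a positive limit.
\item[(C4)] The roots $r_1,\dots,r_{n-1}$ of \eqref{eq:poly} have negative real parts.
\end{itemize}
Condition (C1) follows from (C2), and (C3) will not be used.

\begin{thm}\label{thm:main}
Assume that the digraph has a spanning tree rooted at the leader and that (C2) and (C4) hold. Let $c_1,\dots,c_N$ be any positive constants such that
\begin{equation}\label{eq:c}
a_i(t)\ge c_i\mu_1t^{-\beta}\quad\text{for all large }t;
\end{equation}
by (C2), any $c_i\in(0,1]$ will do. Let $C=\diag(c_1,\dots,c_N)$, and let $\lambda_{\min}$ be the smallest real part of an eigenvalue of $CL_2$. Then $\lambda_{\min}>0$, the protocol \eqref{eq:protocol} achieves mean square leader-following consensus, and for $i=1,\dots,N$ and every $\varepsilon\in(0,\lambda_{\min})$,
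\begin{align}
\|E(x_i(t)-x_0(t))\|_2&=\mathcal{O}\Big(e^{-\frac{\mu_1(\lambda_{\min}-\varepsilon)}{1-\beta}t^{1-\beta}}\Big),\label{eq:mean}\\
E\|x_i(t)-x_0(t)\|_2^2&=\mathcal{O}(t^{-\beta}).\label{eq:ms}
\end{align}
In particular, under (C1)--(C4) these conclusions hold with $c_i=\lim_{t\to\infty}a_i(t)/\bar a(t)\in(0,1]$, which is Theorem 1 of \cite{Source}.\footnote{The printed statement in \cite{Source} has the factor $t^{1-\beta}$ outside the exponential in \eqref{eq:mean}. The intended bound, which appears in the proof there, is \eqref{eq:mean}; it implies the printed one.}
\end{thm}
\begin{proof}
By Lemma \ref{lem:graph}, $\lambda_{\min}>0$. Put $\lambda=\lambda_{\min}-\varepsilon$ and $\kappa=\mu_1\lambda$, and take $v$ from that lemma. By (C4), choose $\delta>0$ with $\Re(r_k)\le-2\delta$ for all $k$. Define
\begin{equation*}
\xi_{ik}=\delta^kH_k\tilde x_i/v_i,\qquad 1\le i\le N,\quad0\le k\le n-1.
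\end{equation*}
This change of coordinates is constant and invertible. By \eqref{eq:H}, it turns \eqref{eq:error} into
\begin{align}
d\xi_{i0}&=-\frac{a_i(t)}{v_i}\sum_{j=1}^N\ell_{ij}v_j\xi_{j0}\,dt+\frac{a_i(t)}{v_i}\Sigma_i\,dW,\label{eq:slow}\\
d\xi_{ik}&=(r_k\xi_{ik}+\delta\xi_{i,k-1})\,dt,\qquad k\ge1.\label{eq:fast}
\end{align}
In each row of the drift, add the real part of the diagonal coefficient to the moduli of the other coefficients. Since $\ell_{ij}\le0$ for $j\ne i$, the sums for \eqref{eq:slow} and \eqref{eq:fast} are, respectively,
\begin{gather*}
-a_i(t)\frac{(L_2v)_i}{v_i}\le-a_i(t)\frac{\lambda}{c_i}\le-\kappa t^{-\beta},\\
\Re(r_k)+\delta\le-\delta\le-\kappa t^{-\beta},
\end{gather*}
for all large $t$. By (C2), the noise coefficients are $\mathcal{O}(t^{-\beta})$. So Lemma \ref{lem:dom} in the Appendix applies to $\xi$ and gives \eqref{eq:ms}. The mean $E\xi$ solves the same equations without the noise term, so the same lemma with $\sigma=0$ gives \eqref{eq:mean}.

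Finally, \eqref{eq:H} shows that $F$ is similar to a triangular matrix with diagonal $0,r_1,\dots,r_{n-1}$. By (C4), $e^{Ft}$ is bounded for $t\ge0$. Thus $E\|x_0(t)\|_2^2$ is bounded, and by \eqref{eq:ms} so is every $E\|x_i(t)\|_2^2$.
\end{proof}

\begin{remark}
Lemma \ref{lem:dom} replaces Lemmas 2--8 of \cite{Source} together with the integral estimate quoted there. One could instead adapt the quadratic Lyapunov argument used in \cite{Zheng14} for first-order agents with a common gain. That route needs a shifted Lyapunov equation to reach the exponent in \eqref{eq:mean}, a perturbation estimate based on (C3) to handle unequal gains, and a further estimate for the remaining $n-1$ coordinates of each agent. In the proof above, these tasks reduce to evaluating two row sums.
\end{remark}

\section{Examples}
Two calculations show what the extra freedom in Theorem \ref{thm:main} gives. Both use the network simulated in \cite{Source}, in which $N=4$, the polynomial \eqref{eq:poly} is $(s+1)^3$, and the nonzero weights are $a_{31}=2$ and $a_{10}=a_{20}=a_{24}=a_{41}=a_{43}=1$. This digraph is acyclic, so the eigenvalues of $CL_2$ are its diagonal entries $c_1,2c_2,2c_3,2c_4$.

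First take the gains of \cite{Source}:
\begin{align*}
a_1(t)&=1.2(t+1)^{-0.4},&a_2(t)&=1.5(3t+1)^{-0.4},\\
a_3(t)&=0.6(t+2)^{-0.4},&a_4(t)&=1.5(4t+1)^{-0.4}.
\end{align*}
The limits $m_i$ of $t^{0.4}a_i(t)$ are approximately $1.2$, $0.97$, $0.6$ and $0.86$, and (C2) forces $\mu_1<0.6$. The original choice $c_i=m_i/1.2$ has $\lambda_{\min}=1$, and bounds the mean error by $\mathcal{O}(e^{-\theta t^{0.6}})$ for every $\theta<1$. Condition \eqref{eq:c} also allows $c_i\mu_1$ to be arbitrarily close to $m_i$, which gives every $\theta<2$. The constant $2$ cannot be increased in general, since \eqref{eq:slow} yields $E\xi_{10}(t)=e^{2-2(t+1)^{0.6}}E\xi_{10}(0)$.

Next take $a_i(t)=(2+\sin(it))(t+1)^{-0.4}$ for $i=1,\dots,4$. The ratio $a_1/a_2$ is periodic and nonconstant, so (C3) fails. Condition (C2) holds with any $\mu_1\in(0,1)$ and $\mu_2=3$. Theorem \ref{thm:main} with $C=I_4$ still gives the mean square rate $\mathcal{O}(t^{-0.4})$, and the mean rate $\mathcal{O}(e^{-\theta t^{0.6}})$ for every $\theta<5/3$.

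\section{Conclusions}
Both convergence rates of \cite{Source} follow from the diagonal dominance of the error system in fixed coordinates. For the protocol \eqref{eq:protocol} on a fixed digraph, the proof needs only a spanning tree rooted at the leader, a Hurwitz design polynomial, and follower gains of a common exact order $t^{-\beta}$ with $\beta\in(0,1)$. It does not require the ratios of the gains to converge.

\appendix
\begin{lemma}\label{lem:dom}
Let $\xi(t)\in\mathbb{C}^m$ solve the It\^o equation
\begin{equation*}
d\xi=M(t)\xi\,dt+G(t)\,dW,\qquad t\ge T>0,
\end{equation*}
where $M$ and $G$ are deterministic, measurable and locally bounded, and $E\|\xi(T)\|_2^2<\infty$. Let $G_p$ be the $p$th row of $G$. Suppose that there are $\kappa>0$, $\sigma\ge0$ and $\beta\in(0,1)$ such that, for all $p$ and all $t\ge T$,
\begin{gather*}
\Re(M_{pp}(t))+\sum\nolimits_{l\ne p}|M_{pl}(t)|\le-\kappa t^{-\beta},\\
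\|G_p(t)\|_2\le\sigma t^{-\beta}.
\end{gather*}
Then there is a constant $R$ such that, for all large $t$,
\begin{equation*}
\max_pE|\xi_p(t)|^2\le\frac{\sigma^2}{\kappa}t^{-\beta}+Re^{-\frac{2\kappa}{1-\beta}t^{1-\beta}}.
\end{equation*}
\end{lemma}
\begin{proof}
Put $f_p=E|\xi_p|^2$ and $V=\max_pf_p$. The equation is linear, so its second moments are locally bounded. By It\^o's formula, each $f_p$ is locally Lipschitz, and almost everywhere
\begin{equation}\label{eq:ito}
\dot f_p=2\Re\Big(\sum\nolimits_lM_{pl}E(\xi_p^*\xi_l)\Big)+\|G_p\|_2^2.
\end{equation}
Hence $V$ is locally Lipschitz too. Fix $t>T$ at which $V$ is differentiable and \eqref{eq:ito} holds for all $p$; almost every $t$ qualifies. Choose $p$ with $f_p(t)=V(t)$. Then $V-f_p$ has a minimum at $t$, so $\dot V(t)=\dot f_p(t)$. In \eqref{eq:ito}, $E(\xi_p^*\xi_p)=V$, and $|E(\xi_p^*\xi_l)|\le V$ by the Cauchy--Schwarz inequality. Therefore
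\begin{equation*}
\dot V\le-2\kappa t^{-\beta}V+\sigma^2t^{-2\beta}.
\end{equation*}
For $U=V-\sigma^2t^{-\beta}/\kappa$, this reads
\begin{equation*}
\dot U+2\kappa t^{-\beta}U\le-\sigma^2t^{-2\beta}\big(1-\beta t^{\beta-1}/\kappa\big).
\end{equation*}
Since $\beta<1$, the right side is nonpositive for large $t$. So $U(t)e^{2\kappa t^{1-\beta}/(1-\beta)}$ is eventually nonincreasing, and hence bounded above.
\end{proof}

\end{document}
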